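# Parameter estimation for a linear parabolic SPDE in two space dimensions with a small noise from the track of its hot spot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear parabolic SPDE on the unit square is driven by a $Q$-Wiener process with damping exponent $\alpha\in(0,1)$ and small dispersion $\epsilon$. At time steps $1/N$, only the position of the spatial maximum is recorded. Each position has a Chernoff-type error of order $\ell=\epsilon^{1/(2-\alpha)}\gg\epsilon$. We prove that time averages of the positions obey the delta method, although the field is not differentiable. This gives asymptotically normal estimators of the advection and diffusion parameters with error of order $\epsilon+\ell/\sqrt N$. The reaction parameter has no effect on the noiseless track, but we recover it from the fluctuations with error of order $1/\sqrt N$, under a balance condition. For $N\le1/\epsilon$, no estimator based on the track improves either rate by more than a logarithmic factor.

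*Keywords:* cube root asymptotics, hot spot, minimax rate, $Q$-Wiener process, small noise.

## 1. Introduction

Let $D=[0,1]^2$, and let $X$ solve
$$
\begin{aligned}
dX_t&=\{\theta_2(\partial_y^2+\partial_z^2)+\theta_1\partial_y+\eta_1\partial_z+\theta_0\}X_t\,dt+\epsilon\,dW_t^Q,\qquad t\in[0,1],\\
X_0&=\xi,\qquad X_t|_{\partial D}=0.
\end{aligned}\tag{1.1}
$$
The parameter $\theta=(\theta_0,\theta_1,\eta_1,\theta_2)\in\mathbb R^3\times(0,\infty)$ is unknown, with true value $\theta^*$. Let $G=\{(j_1/M_1,j_2/M_2)\}\subset D$ be the usual grid, with mesh $\delta=1/(M_1\wedge M_2)$. We also allow $G=D$ and $\delta=0$. Fix $\tau\in(0,1)$. Our only data are the *hot spots*
$$
P_{t_i}=\operatorname*{argmax}_{x\in G}X_{t_i}(x),\qquad t_i=i/N\in T:=[\tau,1],\tag{1.2}
$$
with ties broken lexicographically. These data do not change if each snapshot is distorted by its own unknown strictly increasing function, as happens with an uncalibrated instrument.

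Inference for SPDEs from values on a grid was developed by Bibinger and Trabs [3] and Hildebrandt and Trabs [9], among others. Kaino and Uchida [11] treated a small noise in one space dimension. Tonaki, Kaino and Uchida [18] studied (1.1). They estimated $(\theta_1,\eta_1,\theta_2)$ from squared increments and $\theta_0$ from an approximate coordinate process. They later improved the rates [19] and allowed an unknown damping exponent [20]. All these procedures use the values of the field.

The sample paths in Appendix II of [18] start from $\xi=30y(1-y)z(1-z)$ and look like a single hill with a rough surface. We ask what the motion of the summit reveals about $\theta$. There are two obstacles. The roughness displaces the summit by much more than $\epsilon$. Moreover, $\theta_0$ only multiplies the noiseless solution by $e^{\theta_0t}$, so it does not move the noiseless summit at all.

We show that all four parameters can still be estimated. The trend of the track gives $(\theta_1,\eta_1,\theta_2)$, and its fluctuations give $\theta_0$. For an error of order $\epsilon$ in $(\theta_1,\eta_1,\theta_2)$,
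$$
N_\epsilon=\epsilon^{-2(1-\alpha)/(2-\alpha)}
$$
positions are sufficient and, up to a logarithmic factor, necessary.

We know of no earlier work on inference from (1.2). Deterministic hot spots are studied by Brasco et al. [5], and least squares fitting of a noiseless trajectory is classical (Kutoyants [13]). Our limit at a single time is of the type found by Chernoff [7] and Kim and Pollard [12]. The closest results on averaging are those of Banerjee et al. [2] and Shi et al. [16], who average *independent* cube root estimators. Our positions are strongly dependent. Their averages reduce to a linear functional of the noise, as in Taqqu's principle [17], but the functional involves a gradient that does not exist pointwise.

The proofs borrow three ideas. Studying a maximizer through perturbations of the expected maximum comes from Pimentel [15], and is used in [16]. The relation between the second moment of the maximizer and the expected maximum is known for Brownian motion with parabolic drift (Groeneboom [8], Janson [10]). The summation over time scales follows McLeish [14].

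Section 2 fixes the setting, Section 3 states the results, and Section 4 proves them. The Appendix treats the noiseless track.

## 2. Preliminaries

Write $x=(y,z)$, $\nu=(\theta_1,\eta_1,\theta_2)$ and $b=(\theta_1,\eta_1)/(2\theta_2)$. We assume that $\nu^*$ is an interior point of a compact set $\Theta\subset\mathbb R^2\times(0,\infty)$. Let $-A_\theta$ be the operator in (1.1). The eigenpairs of $A_\theta$ are
$$
e_k(x)=2\sin(\pi k_1y)\sin(\pi k_2z)e^{-b\cdot x},\qquad
\lambda_k=\theta_2(\pi^2|k|^2+|b|^2)-\theta_0,\qquad k\in\mathbb N^2.
$$
The $e_k$ are orthonormal for $\langle f,g\rangle=\int_Dfg\,e^{2b\cdot x}dx$. We assume $\lambda_{1,1}^*>0$.

Let $w_k$ be independent Brownian motions and $W^Q=\sum_k\sqrt{q_k}\,w_ke_k$. As in [18], $\alpha\in(0,1)$ and
$$
q_k=\lambda_k^{-\alpha}\quad(Q=Q_1)\qquad\text{or}\qquad q_k=(\pi^2|k|^2+\mu_0)^{-\alpha},\ \ \mu_0>-2\pi^2\quad(Q=Q_2).
$$
In both cases $q_k=c_Q(\pi^2|k|^2+\mu)^{-\alpha}$ for some $\mu>-2\pi^2$, where $c_{Q_1}=\theta_2^{-\alpha}$ and $c_{Q_2}=1$. All results hold for both noises. The mild solution is $X_t=u_t+\epsilon U_t$, with
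$$
u_t=e^{-tA_\theta}\xi,\qquad U_t=\sum_kx_k(t)e_k,\qquad x_k(t)=\sqrt{q_k}\int_0^te^{-\lambda_k(t-s)}dw_k(s).
$$
We use the continuous version of $U_t$.

**[A1]** The initial value $\xi$ is known, non-random, continuous, nonnegative, log-concave and not identically zero.

**Proposition 2.1.** Under [A1], for $t>0$ the function $u_t$ has a unique maximizer $p_t(\nu)$, which lies in the interior of $D$ and does not depend on $\theta_0$. The matrix $H_t=-\nabla^2u_t(p_t)$ is positive definite and has the form $e^{\theta_0t}\bar H_t(\nu)$. Both $p_t$ and $\bar H_t$ are real analytic in $(t,\nu)$.

**[A2]** The map $t\mapsto p_t(\nu^*)$ is not constant.

**Proposition 2.2.** Under [A1] and [A2], $p_t(\nu)=p_t(\nu^*)$ for all $t\in T$ only if $\nu=\nu^*$. Moreover, $J=\int_T(\partial_\nu p_t)^\top\partial_\nu p_t\,dt$ is positive definite at $\nu^*$.

For $\xi=30y(1-y)z(1-z)$, [A1] holds, and [A2] holds whenever $(\theta_1^*,\eta_1^*)\ne0$. Indeed, $p_t$ then starts at the centre of $D$ and tends, as $t\to\infty$, to the maximizer of $e_{1,1}$, which is not the centre.

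Quantities written without a parameter are evaluated at $\theta^*$. Sums over $i$ run over $t_i\in T$. Put
$$
V_t=P_t-p_t,\qquad \ell=\epsilon^{1/(2-\alpha)},\qquad r=(\epsilon^2+\ell^2/N)^{1/2}.
$$
Thus $\epsilon\ell^\alpha=\ell^2$ and $N_\epsilon=\ell^2/\epsilon^2$.

## 3. Main results

### 3.1. Fluctuations of the hot spot

Let $B$ be the centred continuous Gaussian field on $\mathbb R^2$ with $B(0)=0$ and $\mathbb E(B(x)-B(x'))^2=|x-x'|^{2\alpha}$. Define
$$
\sigma^2=\frac{c_Q\,\Gamma(1-\alpha)}{4^{1+\alpha}\pi\alpha\theta_2\Gamma(1+\alpha)},\qquad
\sigma_t(\nu)=\sigma e^{-b\cdot p_t(\nu)},\qquad
\mathcal V_t=\operatorname*{argmax}_{x\in\mathbb R^2}\{\sigma_tB(x)-\tfrac12x^\top H_tx\}.
$$
The maximizer exists because $B$ grows sublinearly. It is a.s. unique, since a continuous Gaussian field with nondegenerate increments a.s. does not attain its supremum twice [12, Lemma 2.6]. It is centred by symmetry. Let $\Sigma_t$ be its covariance matrix.

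**Theorem 3.1.** Assume [A1] and $\delta=o(\ell)$. For $t\in T$, as $\epsilon\to0$, $V_t/\ell\to\mathcal V_t$ in distribution and with all moments.

If $U_t$ were smooth, the delta method would give $V_t\approx\epsilon H_t^{-1}\nabla U_t(p_t)$. This gradient does not exist, but its time integral does. For Lipschitz $\phi:T\to\mathbb R^2$, set
$$
S(\phi)=\frac1N\sum_i\phi_{t_i}\cdot V_{t_i},\qquad
Z(\phi)=\sum_k\int_T\phi_t^\top H_t^{-1}\nabla e_k(p_t)\,x_k(t)\,dt.
$$
The terms of $Z(\phi)$ are independent Gaussian variables with variances $O(|k|^{-2-2\alpha})$, by (4.7) below. Hence the series converges in $L^2$.

We use the following conditions as $N\to\infty$ and $\epsilon\to0$.

**[B]** $\epsilon^2/r^2\to c_*\in[0,1]$.

**[C1]** $\delta=o(r)$.

Every sequence has a subsequence satisfying [B]. The values $c_*=0$ and $c_*=1$ correspond to $N\ll N_\epsilon$ and $N\gg N_\epsilon$.

**Theorem 3.2.** Assume [A1].

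(a) If $\epsilon$ is small and $\delta\le\ell$, then
$$
\|S(\phi)-\epsilon Z(\phi)\|_{L^2}\le C(\ell/\sqrt N+\ell^2+\delta),
$$
where $C$ does not depend on $\epsilon$, $N$ or $G$.

(b) Under [B] and [C1], as $N\to\infty$ and $\epsilon\to0$,
$$
r^{-1}S(\phi)\xrightarrow{d}\mathcal N\Big(0,\ c_*\operatorname{Var}Z(\phi)+(1-c_*)\int_T\phi_t^\top\Sigma_t\phi_t\,dt\Big).
$$
The limiting variance is positive unless $\phi=0$.

**Remark 1.** Since $\ell^2=o(\epsilon)$, part (a) gives $\epsilon^{-1}S(\phi)\to Z(\phi)$ in $L^2$ when $N\gg N_\epsilon$ and $\delta=o(\epsilon)$. The formal delta method is therefore correct for averages, although it gives the wrong order at every single time.

### 3.2. Estimation of the advection and diffusion parameters

Define the minimum contrast estimator
$$
\hat\nu=\operatorname*{argmin}_{\nu\in\Theta}\sum_i|P_{t_i}-p_{t_i}(\nu)|^2.
$$
Let $I_1$ be the covariance matrix of $(Z(\partial_{\nu_j}p))_{j=1}^3$, and let $I_2=\int_T(\partial_\nu p_t)^\top\Sigma_t\,\partial_\nu p_t\,dt$.

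**Theorem 3.3.** Under [A1], [A2], [B] and [C1], as $N\to\infty$ and $\epsilon\to0$,
$$
r^{-1}(\hat\nu-\nu^*)\xrightarrow{d}\mathcal N\big(0,\ J^{-1}\{c_*I_1+(1-c_*)I_2\}J^{-1}\big).
$$

**Remark 2.** The estimator uses neither $\epsilon$, $\alpha$, $\mu_0$ nor the type of noise, and $N$ may grow at any speed. The conditions in [18] require $N\ell^2\to\infty$, and the error bounds in [18–20] reach order $\epsilon$ only if $N\gtrsim1/\epsilon\gg N_\epsilon$. On the other hand, those estimators do not need to know $\xi$, whereas $\hat\nu$ needs it up to a constant factor.

### 3.3. Estimation of the reaction parameter

A larger $\theta_0$ sharpens the hill and so reduces the fluctuations of its summit. To quantify this, let $\beta=2/(2-\alpha)$ and
$$
\mathfrak m(H,s)=\mathbb E\max_{x\in\mathbb R^2}\{sB(x)-\tfrac12x^\top Hx\},\qquad
m_t(\theta_0,\nu)=\alpha\beta\,e^{-\beta\theta_0t}\,\mathfrak m(\bar H_t(\nu),\sigma_t(\nu)).
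$$
The function $\mathfrak m$ is positive and decreasing in $H$. Self-similarity gives
$$
\mathfrak m(aH,a's)=a^{1-\beta}(a')^\beta\,\mathfrak m(H,s),\qquad a,a'>0.\tag{3.1}
$$
Hence $\log\mathfrak m$ is locally Lipschitz.

Suppose now that $\epsilon$, $\alpha$ and the type of noise are known; $\mu_0$ may be unknown. Put $\hat V_i=P_{t_i}-p_{t_i}(\hat\nu)$, and let $\hat\theta_0$ be the unique solution of
$$
\sum_i\hat V_i^\top\bar H_{t_i}(\hat\nu)\hat V_i=\ell^2\sum_im_{t_i}(\theta_0,\hat\nu).\tag{3.2}
$$
If the left side vanishes, set $\hat\theta_0=0$. Let $d_\epsilon=\ell^{1\wedge2(1-\alpha)}+(\delta/\ell)^{\alpha/2}$.

**[C2]** $\sqrt N\,d_\epsilon=O(\epsilon^\chi)$ for some $\chi>0$.

This condition implies [C1]. On a sufficiently fine grid it allows $N\asymp\ell^{-a}$ for every $0<a<2\wedge4(1-\alpha)$, and in particular $N\asymp N_\epsilon$.

**Theorem 3.4.** Under [A1], [A2] and [C2], as $N\to\infty$ and $\epsilon\to0$,
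$$
\sqrt N(\hat\theta_0-\theta_0^*)\xrightarrow{d}\mathcal N\left(0,\ \frac{\int_T\operatorname{Var}(\mathcal V_t^\top\bar H_t\mathcal V_t)\,dt}{\big(\beta\int_Tt\,m_t\,dt\big)^2}\right).
$$

### 3.4. Lower bounds

Let $\mathbb Q_\theta$ be the law of the data (1.2), with $\mu_0$ held fixed.

**Theorem 3.5.** Assume [A1], $\delta\le\ell$, $N\to\infty$ and $N\epsilon\le1$. Let $a>0$ and $\theta^a$ satisfy one of the following.

(i) $\theta^a=(1+a)\theta^*$ and $a=o\big(\epsilon\vee\ell/(\sqrt N\log N)\big)$.

(ii) $\theta^a=\theta^*+(a,0,0,0)$ and $a=o\big(1/(\sqrt N\log N)\big)$.

Then $\|\mathbb Q_{\theta^a}-\mathbb Q_{\theta^*}\|_{\mathrm{TV}}\to0$.

**Remark 3.** By the two-point argument, no estimator based on (1.2) has error $o_p(\epsilon\vee\ell/(\sqrt N\log N))$ for $\nu$, or $o_p(1/(\sqrt N\log N))$ for $\theta_0$, uniformly near $\theta^*$. In particular, an error of order $\epsilon$ for $\nu$ requires $N\gtrsim N_\epsilon/\log^2(1/\epsilon)$. The rate of $\hat\nu$ is exactly optimal for $N_\epsilon\le N\le1/\epsilon$. We make no claim about optimal constants, or about lower bounds for $N>1/\epsilon$.

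## 4. Proofs

The following conventions apply throughout.

1. We take $\epsilon$ small and $\delta\le\ell$. The constants $c$, $C$ and those in $\lesssim$ do not depend on $\epsilon,N,G,t,h$. Put $L=\log(1/\epsilon)$. The symbol $\tilde O$ allows an additional fixed power of $L$. A random variable is *negligible* if each of its $L^q$ norms $\|\cdot\|_q$, $q<\infty$, is $O(\epsilon^n)$ for every $n$.

2. Let $\mathscr F_s$ be the filtration of the $w_k$, trivial for $s\le0$. Set
$$
U_t^h=\mathbb E[U_t|\mathscr F_{t-h}],\qquad Y_t^h=U_t-U_t^h,\qquad \zeta_t^h=H_t^{-1}\nabla U_t^h(p_t).
$$
For $h\le t$, the field $U_t^h=e^{-hA_\theta}U_{t-h}$ is smooth, and $Y_t^h$ is independent of $\mathscr F_{t-h}$ and distributed as $U_h$. For $h\ge t$, $U_t^h=0$.

3. Let $\gamma_h(x,x')=\mathbb E(U_h(x)-U_h(x'))^2$ and $t'=\lceil Nt\rceil/N$. Closed discs are denoted by $\mathbb B(x,R)$. Fix a closed square $K$ in the interior of $D$ whose interior contains $\{p_t:t\in T\}$.

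We use Dudley's entropy bound and the Borell–TIS inequality [1, Chapters 1–2]. We also use the Sudakov–Fernique inequality [1, Theorem 2.2.3]: if two continuous Gaussian fields on a compact set have the same mean function, and every increment of the first has at most the variance of the corresponding increment of the second, then the expected maximum of the first is at most that of the second.

### 4.1. Proofs of Theorems 3.1, 3.2 and 3.3

**Lemma 4.1.** Let $h\in(0,1]$.

(i) On $D\times D$, $\gamma_h(x,x')\lesssim|x-x'|^{2\alpha}$.

(ii) For distinct $x,x'\in K$, $|(\nabla_x+\nabla_{x'})\gamma_h|\lesssim\gamma_h$.

(iii) For distinct $x,x'\in K$, $\gamma_h=\sigma^2e^{-b\cdot(x+x')}|x-x'|^{2\alpha}+\mathcal E_h$, where
$$
|\mathcal E_h|+|x-x'||\nabla_x\mathcal E_h|+|(\nabla_x+\nabla_{x'})\mathcal E_h|\lesssim h^{\alpha-1}|x-x'|^2.\tag{4.1}
$$

*Proof.* Part (i) follows from $\gamma_h\lesssim\sum_k|k|^{-2-2\alpha}(1\wedge|k|^2|x-x'|^2)$.

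Let $g_s(x)=(4\pi s)^{-1}e^{-|x|^2/4s}$, let $g_s^D$ be the Dirichlet heat kernel of $D$, and put $\mu'=|b|^2-\theta_0/\theta_2>-2\pi^2$. Writing $q_k$ as a Gamma integral gives
$$
\operatorname{Cov}(U_h(x),U_h(x'))=e^{-b\cdot(x+x')}\int_0^\infty\omega_h(s)g_s^D(x,x')\,ds,
$$
$$
\omega_h(s)=\frac{c_Q}{2\theta_2\Gamma(\alpha)}\int_0^{s\wedge2\theta_2h}(s-s_1)^{\alpha-1}e^{-\mu(s-s_1)-\mu's_1}ds_1.
$$
We have $\omega_h(s)\lesssim s^{\alpha-1}(s\wedge h)e^{\bar\mu s}$ for some $\bar\mu<2\pi^2$. For $s\le1\wedge2\theta_2h$ we also have $\omega_h(s)=c_0s^\alpha(1+O(s))$, where $c_0=c_Q/(2\theta_2\Gamma(1+\alpha))$.

By the method of images, all spatial derivatives of $g_s^D(x,x')-g_s(x-x')$ are bounded on $K\times K$, uniformly for $s\le1$. For $s\ge1$, those of $g_s^D$ are $O(e^{-2\pi^2s})$. The covariance therefore equals
$$
e^{-b\cdot(x+x')}F_h(x-x')+h\Psi_h(x,x'),\qquad F_h=\int_0^1\omega_h(s)g_s\,ds,
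$$
with $\Psi_h$ symmetric and bounded in $C^3(K\times K)$, uniformly in $h$. Hence
$$
\gamma_h=F_h(0)(e^{-b\cdot x}-e^{-b\cdot x'})^2+2e^{-b\cdot(x+x')}\{F_h(0)-F_h(x-x')\}+h\psi_h,\tag{4.2}
$$
where $\psi_h$ is the average of $(x-x')^\top\nabla_1\nabla_2\Psi_h\,(x-x')$ over pairs of points of the segment $[x',x]$. In particular, the left side of (4.1) with $\psi_h$ in place of $\mathcal E_h$ is $O(|x-x'|^2)$.

A common translation of $x,x'$ by $a$ multiplies the first two terms of (4.2) by $e^{-2b\cdot a}$. Thus
$$
|(\nabla_x+\nabla_{x'})\gamma_h|\lesssim\gamma_h+h|x-x'|^2.
$$
Since $e_{2,1}/e_{1,1}=2\cos\pi y$ and $e_{1,2}/e_{1,1}=2\cos\pi z$, the map $(e_{1,1},e_{2,1},e_{1,2})$ is bi-Lipschitz on $K$. These three modes alone give $\gamma_h\gtrsim h|x-x'|^2$, which proves (ii).

For (iii), a direct integration gives
$$
2c_0\int_0^\infty s^\alpha\{g_s(0)-g_s(x)\}\,ds=\sigma^2|x|^{2\alpha}.
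$$
The remainder satisfies (4.1) by (4.2), the bound $F_h(0)\lesssim1$, and
$$
|g_s(0)-g_s(x)|+|x||\nabla g_s(x)|\lesssim\frac{|x|^2}{s^2},\qquad
\int_0^\infty\frac{|\omega_h(s)1_{\{s\le1\}}-c_0s^\alpha|}{s^2}\,ds\lesssim h^{\alpha-1}.\qquad\square
$$

For $t\in T$ and $h\in(0,t]$, define
$$
\Lambda=\sup_{x\in D}\frac{|\nabla^2U_t^h(x)|}{1+|x-p_t|/\sqrt h},\qquad
\Xi(Y)=\sup_{x\in D}\frac{|Y(x)-Y(p_t)|}{\ell^\alpha(1+|x-p_t|/\ell)}.
$$

**Lemma 4.2.** Let $Y=Y_t^h$; the choice $h=t$ gives $Y=U_t$.

(i) Each of $h^{(1-\alpha)/2}|\zeta_t^h|$, $h^{1-\alpha/2}\Lambda$ and $\Xi(Y)$ exceeds $s$ with probability at most $Ce^{-cs^2}$.

(ii) Suppose that a continuous function $f$ satisfies
$$
-C(|x-p_t|^2+\ell^2)\le f(x)-f(p_t)\le C\ell^2-c|x-p_t|^2\quad\text{on }D.\tag{4.3}
$$
Then every maximizer $P$ of $f+\epsilon Y$ over $G$ satisfies $|P-p_t|\lesssim\ell(1+\Xi(Y))$. This applies to $f=u_t$.

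*Proof.* For $j\ge1$,
$$
\mathbb E|\nabla^jU_t^h(x)|^2\lesssim\sum_k|k|^{2j-2-2\alpha}e^{-2\lambda_kh}\lesssim h^{\alpha-j}.\tag{4.4}
$$
This handles $\zeta_t^h$. Partition $D$ into squares with side of order $\sqrt h$. By (4.4) and the rescaled Sobolev embedding $H^2\subset C^0$, the supremum of $|\nabla^2U_t^h|$ on each square has $L^4$ norm $O(h^{\alpha/2-1})$. The weights $(1+\operatorname{dist}(\cdot,p_t)/\sqrt h)^{-4}$ have a bounded sum over the squares, so $\|\Lambda\|_4\lesssim h^{\alpha/2-1}$.

By Lemma 4.1 (i) and Dudley's bound, the supremum of $|Y-Y(p_t)|$ over $D\cap\mathbb B(p_t,2^j\ell)$ has mean $O((2^j\ell)^\alpha)$. Hence $\mathbb E\,\Xi(Y)\lesssim\sum_{j\ge0}2^{j(\alpha-1)}<\infty$. The Borell–TIS inequality now gives (i).

For (ii), compare $P$ with a point of $G$ within distance $\ell$ of $p_t$. This gives
$$
c|P-p_t|^2\le3C\ell^2+\ell^2\,\Xi(Y)(3+|P-p_t|/\ell),
$$
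and the bound follows. Proposition 2.1 and compactness show that $u_t$ satisfies (4.3) uniformly in $t\in T$. $\square$

The same argument, with $\ell=1$, gives Gaussian tails for $\mathcal V_t$.

Choose $h_1\to0$ with $h_1/\ell^2\to\infty$, and let $p_t+\tilde V_t$ be the maximizer of $u_t+\epsilon Y_t^{h_1}$ over $G$. It depends only on the noise in $[t-h_1,t]$. The next lemma contains Theorem 3.1.

**Lemma 4.3.** If $\delta=o(\ell)$, then, uniformly in $t\in T$, $\|V_t-\tilde V_t\|_q=o(\ell)$ for every $q<\infty$, and $\mathbb Ef(\tilde V_t/\ell)\to\mathbb Ef(\mathcal V_t)$ for every continuous $f$ of polynomial growth.

*Proof.* Let $t\to t_0\in T$ as $\epsilon\to0$. By Lemma 4.1 (i) and (iii), the field $\ell^{-\alpha}\{Y_t^{h_1}(p_t+\ell x)-Y_t^{h_1}(p_t)\}$ converges in law, locally uniformly, to $\sigma_{t_0}B(x)$. By Lemma 4.2 (i), the same expression for $U_t^{h_1}$ is $O_p((\ell^2/h_1)^{(1-\alpha)/2})$ on compact sets. Also,
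$$
\ell^{-2}\{u_t(p_t+\ell x)-u_t(p_t)\}\to-\tfrac12x^\top H_{t_0}x.
$$
So the two rescaled objective functions converge jointly to the same limit, which has a unique maximizer. Their maximizers are tight by Lemma 4.2, and the rescaled mesh tends to zero. Skorokhod's representation gives $(V_t,\tilde V_t)/\ell\to(\mathcal V_{t_0},\mathcal V_{t_0})$ in law. Lemma 4.2 gives uniform integrability, and compactness of $T$ gives uniformity. $\square$

The main step is to show that the delta method holds conditionally on the past.

**Lemma 4.4.** For $t\in T$ and $\ell^2\le h\le4$,
$$
\big\|\mathbb E[V_t|\mathscr F_{t-h}]-\epsilon\zeta_t^h\big\|_2\lesssim\epsilon\ell h^{\alpha/2-1}+\ell^2+\delta.
$$

*Proof.* Since $t\ge\tau$, the case $h>t$ follows from $h=t$. For $h\le t$, write
$$
\mathbb E_h=\mathbb E[\,\cdot\,|\mathscr F_{t-h}],\qquad v=u_t+\epsilon U_t^h,\qquad Y=Y_t^h,\qquad \bar p=p_t+\epsilon\zeta_t^h,\qquad R=L\ell.
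$$
Then $X_t=v+\epsilon Y$. Taylor's formula and $\sqrt h\ge\ell$ give
$$
|\nabla v(x)+H_t(x-\bar p)|\lesssim|x-p_t|^2+\epsilon\Lambda|x-p_t|(1+|x-p_t|/\ell).\tag{4.5}
$$
Let $P^\circ=P_t$ if $|V_t|\le R$, and otherwise let $P^\circ$ be a fixed point of $G$ nearest to $p_t$. By Lemma 4.2, $P_t-P^\circ$ and $X_t(P_t)-X_t(P^\circ)$ are negligible.

Let $F\subset D$ be compact and contain all values of $P^\circ$. Let $\kappa>0$, and let $\Phi:F\to D$ be a continuous map, possibly $\mathscr F_{t-h}$-measurable, with $\gamma_h(\Phi x,\Phi x')\ge\kappa^2\gamma_h(x,x')$ on $F$. Conditionally on $\mathscr F_{t-h}$, the Sudakov–Fernique inequality yields
$$
\mathbb E_h[v(\Phi P^\circ)+\kappa\epsilon Y(P^\circ)]\le\mathbb E_h\max_F(v\circ\Phi+\kappa\epsilon Y)\le\mathbb E_h\max_{\Phi(F)}X_t.
$$
Subtracting $\mathbb E_hX_t(P^\circ)$, we obtain
$$
\mathbb E_h[v(\Phi P^\circ)-v(P^\circ)]+(\kappa-1)\epsilon\,\mathbb E_hY(P^\circ)\le\mathbb E_h\Big[\max_{\Phi(F)}X_t-X_t(P^\circ)\Big].\tag{4.6}
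$$

Take $F=G\cap\mathbb B(p_t,R)$ and $\Phi x=x+a$. Here $a$ points in one of the four coordinate directions, and $|a|$ is the smallest multiple of the grid step in that direction that is at least $\ell^2$. If $G=D$, take $|a|=\ell^2$. Then $\ell^2\le|a|\le\ell^2+\delta$ and $\Phi(F)\subset G$. So the right side of (4.6) is bounded above by a negligible variable, even after division by $|a|$.

Lemma 4.1 (ii) allows $\kappa=e^{-C|a|}$. Since $\mathbb E_hY(p_t)=0$, Lemma 4.2 gives
$$
\|\epsilon\,\mathbb E_hY(P^\circ)\|_2\lesssim\ell^2\,\|\Xi(Y)(1+\Xi(U_t))\|_2\lesssim\ell^2.
$$
Integrating (4.5) from $P^\circ$ to $P^\circ+a$ gives
$$
\frac{v(P^\circ+a)-v(P^\circ)}{|a|}=-\frac{a}{|a|}\cdot H_t(P^\circ-\bar p)+O\big(|a|+(\ell^2+\epsilon\ell\Lambda)(1+\Xi(U_t))^2\big).
$$
By (4.6), $-|a|^{-1}a\cdot H_t(\mathbb E_hP^\circ-\bar p)$ is therefore bounded above by a variable with $L^2$ norm $O(\epsilon\ell h^{\alpha/2-1}+\ell^2+\delta)$. The four directions together give the assertion. $\square$

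**Lemma 4.5.** Let $h_0\in(0,1]$, and let $\mathcal R_t$ be $\mathscr F_{t+h_0}$-measurable and piecewise continuous in $L^2$. Then
$$
\Big\|\int_T\mathcal R_t\,dt\Big\|_2\lesssim\sqrt{h_0}\,\sup_t\|\mathcal R_t\|_2+\sum_h\sqrt h\,\sup_t\|\mathbb E[\mathcal R_t|\mathscr F_{t-h}]\|_2,
$$
where the sum is over $h=2^jh_0\le2$, $j\ge0$.

*Proof.* Write $\mathcal R_t$ as the sum of $\mathcal R_t-\mathbb E[\mathcal R_t|\mathscr F_{t-h_0}]$, the differences $\mathbb E[\mathcal R_t|\mathscr F_{t-h}]-\mathbb E[\mathcal R_t|\mathscr F_{t-2h}]$ for $h=2^jh_0\le1$, and a last conditional expectation with $h\in(1,2]$. The first term is orthogonal at times more than $2h_0$ apart. The difference at scale $h$ is orthogonal at times more than $h$ apart. Expand the square of each integral and add the norms. $\square$

*Proof of Theorem 3.2.* (a) The stochastic Fubini theorem gives
$$
Z(\phi)=\sum_k\sqrt{q_k}\int_0^1\Big\{\int_{T\cap[s,1]}e^{-\lambda_k(t-s)}\phi_t^\top H_t^{-1}\nabla e_k(p_t)\,dt\Big\}dw_k(s).\tag{4.7}
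$$
The difference $Z(\phi)-\int_T\phi_t\cdot\zeta_t^h\,dt$ has the same form with $[s,s+h]$ in place of $[s,1]$. Its variance is therefore at most
$$
C\sum_k|k|^{2-2\alpha}(h\wedge|k|^{-2})^2\lesssim h^\alpha.\tag{4.8}
$$

Let $h_0=\ell^2\vee N^{-1}$ and $\mathcal R_t=\phi_{t'}\cdot V_{t'}-\epsilon\,\phi_t\cdot\zeta_t^{h_0}$. For $h_0\le h\le2$, put $h'=h+t'-t\in[h,2h]$. Then $\mathscr F_{t'-h'}=\mathscr F_{t-h}$ and $U_{t'}^{h'}=e^{-(t'-t)A_\theta}U_t^h$. Using $(1-e^{-\lambda_k/N})^2\le\lambda_k/N$, (4.4), and the Lipschitz continuity of $\phi$, $p$ and $H^{-1}$, we get
$$
\|\phi_{t'}\cdot\zeta_{t'}^{h'}-\phi_t\cdot\zeta_t^h\|_2\lesssim N^{-1/2}h^{\alpha/2-1}.
$$
Since $\mathbb E[\zeta_t^{h_0}|\mathscr F_{t-h}]=\zeta_t^h$, Lemma 4.4 yields
$$
\|\mathbb E[\mathcal R_t|\mathscr F_{t-h}]\|_2\lesssim\epsilon\sqrt{h_0}\,h^{\alpha/2-1}+\ell^2+\delta.
$$
Because $\alpha<1$, the dyadic sum of $h^{(\alpha-1)/2}$ is of the order of its first term. Lemma 4.5 gives
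$$
\Big\|\int_T\mathcal R_t\,dt\Big\|_2\lesssim\sqrt{h_0}\,\sup_t\|\mathcal R_t\|_2+\epsilon h_0^{\alpha/2}+\ell^2+\delta.\tag{4.9}
$$
Now $\epsilon h_0^{(\alpha-1)/2}\le\ell$, so $\|\mathcal R_t\|_2\lesssim\ell$ and $\epsilon h_0^{\alpha/2}\le\ell\sqrt{h_0}$. Finally, $S(\phi)$ differs from $\int_T\phi_{t'}\cdot V_{t'}\,dt$ by one boundary term of norm $O(\ell/N)$. Together with (4.8), this proves (a).

(b) For $c_*=1$, the convergence follows from (a). Let $c_*<1$. Then $N\ell^2=O(\ell^{2\alpha})\to0$, so $h_0=1/N$ and $\epsilon h_0^{(\alpha-1)/2}=o(\ell)$.

Take $h_1=\ell/\sqrt N$, so that $h_1/\ell^2\to\infty$ and $Nh_1\to0$. Put $\mathcal W_t=\phi_t\cdot(\tilde V_t-\mathbb E\tilde V_t)$. The variables $\mathcal W_{t_i}$ are independent. Subtracting $\mathcal W_{t'}$ from $\mathcal R_t$ does not change the conditional expectations used in (4.9). By Lemma 4.3 and $\mathbb E\mathcal V_t=0$, it reduces $\sup_t\|\mathcal R_t\|_2$ to $o(\ell)$. Hence
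$$
S(\phi)=\epsilon Z(\phi)+\frac1N\sum_i\mathcal W_{t_i}+o_{L^2}(r).
$$
Remove the intervals $[t_i-h_1,t_i]$ from the stochastic integrals in (4.7). Their total length tends to zero, so $Z(\phi)$ changes by $o_{L^2}(1)$. The modified variable is independent of all $\mathcal W_{t_i}$. Lyapunov's theorem and Lemma 4.3 give the stated limit.

It remains to check positivity. If $Z(\phi)=0$, differentiating the integrands of (4.7) in $s$ gives $\phi_t^\top H_t^{-1}\nabla e_k(p_t)=0$ for all $k$ and $t$. The gradients of $e_{1,1},e_{2,1},e_{1,2}$ span $\mathbb R^2$, so $\phi=0$. Next, smooth bumps supported away from $0$ belong to the Cameron–Martin space of $B$. Adding a large bump shows that $\mathcal V_t$ charges every disc, so $\Sigma_t$ is positive definite. $\square$

*Proof of Theorem 3.3.* We have $N^{-1}\sum_i|V_{t_i}|^2=O_p(\ell^2)$. The contrast divided by $N$ therefore converges in probability, uniformly on $\Theta$, to $\int_T|p_t(\nu)-p_t(\nu^*)|^2dt$. Proposition 2.2 gives consistency. Expanding the first order condition yields
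$$
(J+o_p(1))(\hat\nu-\nu^*)=\frac1N\sum_i(\partial_\nu p_{t_i})^\top V_{t_i}.
$$
Apply Theorem 3.2 (b) and the Cramér–Wold device. $\square$

### 4.2. Proof of Theorem 3.4

We now apply (4.6) to dilations instead of translations.

**Lemma 4.6.** Let $t\in T$ and $\ell^2\le h\le4$. Put $\rho=\ell+(\ell^2/h)^{1-\alpha}$ and $\varsigma=\ell+(\delta/\ell)^{\alpha/2}$. Then
$$
\big\|\ell^{-2}\,\mathbb E[V_t^\top\bar H_tV_t|\mathscr F_{t-h}]-m_t\big\|_2=\tilde O(\rho+\varsigma).
$$

*Proof.* We may assume $h\le t$, and we keep the notation of the proof of Lemma 4.4. The left side is $O(1)$, so we may also assume $\rho\le L^{-3}$. By Lemma 4.2, it suffices to work on the $\mathscr F_{t-h}$-measurable event
$$
\{|\zeta_t^h|\le Lh^{(\alpha-1)/2},\ \Lambda\le Lh^{\alpha/2-1}\}.
$$
On this event $|\bar p-p_t|\le L\ell\sqrt\rho\le\ell$. For $x,x'\in\mathbb B(p_t,20R)$, (4.5) and Lemma 4.1 (iii) give
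$$
\nabla v(x)=-H_t(x-\bar p)+\tilde O(\ell\rho),\qquad
\gamma_h(x,x')=\sigma_t^2|x-x'|^{2\alpha}(1+O(L^2\rho)).\tag{4.10}
$$
Define
$$
\mathsf Q=\mathbb E_h[(P^\circ-\bar p)^\top H_t(P^\circ-\bar p)],\qquad
\mathsf Y=\epsilon\,\mathbb E_hY(P^\circ),\qquad
\mathsf D=\mathbb E_h\Big[\max_DX_t-X_t(P^\circ)\Big].
$$
Dudley's bound gives $|\mathsf Y|\lesssim\epsilon R^\alpha=\tilde O(\ell^2)$.

To bound $\mathsf D$, let $\delta'=\delta\vee\ell^{1+2/\alpha}$. Outside an event of negligible probability, the maximizer over $D$ lies in $\mathbb B(p_t,R)$. Moving it to a nearest point of $G$ loses at most
$$
CR\delta'+\epsilon\sup_{|x-x'|\le\delta'}|U_t(x)-U_t(x')|.
$$
Dudley's bound for the modulus of continuity gives $\|\mathsf D\|_2=\tilde O(\ell^2(\delta'/\ell)^\alpha)=\tilde O(\ell^2\varsigma^2)$.

We derive two linear relations between $\mathsf Q$ and $\mathsf Y$. First, let $F=\mathbb B(p_t,R)$ and $\Phi_sx=\bar p+e^s(x-\bar p)$ for $|s|\le2$. The derivative along this flow is
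$$
(x-x')\cdot\nabla_x+(x'-\bar p)\cdot(\nabla_x+\nabla_{x'}).
$$
Lemma 4.1 (iii) therefore gives $\partial_s\log\gamma_h(\Phi_sx,\Phi_sx')=2\alpha+O(L^2\rho)$, and (4.6) holds with $\kappa=\exp(\alpha s-CL^2\rho|s|)$. By (4.10),
$$
v(\Phi_sx)-v(x)=-s(x-\bar p)^\top H_t(x-\bar p)+\tilde O(\ell^2(s^2+|s|\rho)).
$$
Thus $s(\alpha\mathsf Y-\mathsf Q)\le\mathsf D+\tilde O(\ell^2(s^2+|s|\rho))$. The choices $s=\pm\varsigma$ yield
$$
|\alpha\mathsf Y-\mathsf Q|\le\mathsf D/\varsigma+\tilde O(\ell^2(\rho+\varsigma)).\tag{4.11}
$$

Second, (4.10) gives $\mathbb E_hX_t(P^\circ)=v(\bar p)+\mathsf Y-\mathsf Q/2+\tilde O(\ell^2\rho)$. The left side is within $\mathsf D$ of $\mathbb E_h\max_{\mathbb B(\bar p,2R)}X_t$. On this disc, apply the Sudakov–Fernique inequality in both directions to $Y$ and $\sigma_t(1\pm CL^2\rho)B(\cdot-\bar p)$. After rescaling by $\ell$, the restriction to $|x|\le2L$ has a negligible effect. By (3.1), we obtain
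$$
\mathbb E_h\max_{\mathbb B(\bar p,2R)}X_t=v(\bar p)+\ell^2\mathfrak m(H_t,\sigma_t)+\tilde O(\ell^2\rho).
$$
Hence
$$
|\mathsf Y-\mathsf Q/2-\ell^2\mathfrak m(H_t,\sigma_t)|\le\mathsf D+\tilde O(\ell^2\rho).\tag{4.12}
$$

Eliminating $\mathsf Y$ from (4.11) and (4.12) shows that $\mathsf Q=\alpha\beta\ell^2\mathfrak m(H_t,\sigma_t)$, up to an error with $L^2$ norm $\tilde O(\ell^2(\rho+\varsigma))$. Up to a negligible term,
$$
\mathbb E_h[V_t^\top H_tV_t]-\mathsf Q=2(\bar p-p_t)^\top H_t(\mathbb E_hP^\circ-\bar p)+(\bar p-p_t)^\top H_t(\bar p-p_t).
$$
The first term has $L^2$ norm $O(\ell(\ell\rho+\delta))$ by Lemma 4.4. The second is $\tilde O(\ell^2\rho)$. Multiply by $e^{-\theta_0t}$ and use (3.1). $\square$

*Proof of Theorem 3.4.* Condition [C2] implies $N\ell^2\to0$. Take $h_0=1/N$ and $h_1=\ell/\sqrt N$. Let $\mathcal W_t$ now be $\ell^{-2}\tilde V_t^\top\bar H_t\tilde V_t$ minus its mean, and set
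$$
\mathcal R_t=\ell^{-2}V_{t'}^\top\bar H_{t'}V_{t'}-m_{t'}-\mathcal W_{t'}.
$$
Lemma 4.3, and Lemma 4.6 with $h=2$, give $\sup_t\|\mathcal R_t\|_2\to0$. For $\ell^2\le h\le2$ we have $\sqrt h(\ell^2/h)^{1-\alpha}\lesssim\ell^{1\wedge2(1-\alpha)}$. By Lemma 4.6, the dyadic sum in Lemma 4.5 is thus $\tilde O(d_\epsilon)=o(N^{-1/2})$. Lemma 4.5 and Lyapunov's theorem give
$$
\frac1{\sqrt N}\sum_i\big(\ell^{-2}V_{t_i}^\top\bar H_{t_i}V_{t_i}-m_{t_i}\big)\xrightarrow{d}\mathcal N\Big(0,\int_T\operatorname{Var}(\mathcal V_t^\top\bar H_t\mathcal V_t)\,dt\Big).\tag{4.13}
$$

Theorem 3.3, applied along subsequences, gives $\hat\nu-\nu^*=O_p(r)$. Hence $\hat V_i=V_{t_i}-\partial_\nu p_{t_i}(\hat\nu-\nu^*)+O_p(r^2)$, uniformly in $i$. By Theorem 3.2 (a), the averaged cross term in the quadratic form is $O_p(r^2)$. It follows that
$$
\frac1{N\ell^2}\sum_i\big\{\hat V_i^\top\bar H_{t_i}(\hat\nu)\hat V_i-V_{t_i}^\top\bar H_{t_i}V_{t_i}\big\}=O_p(r+r^2/\ell^2)=o_p(N^{-1/2}).
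$$
Also, $m_t(\theta_0,\hat\nu)=m_t(\theta_0,\nu^*)(1+O_p(r))$ uniformly in $t$ and $\theta_0$. The right side of (3.2) is strictly decreasing in $\theta_0$, so $\hat\theta_0$ is consistent. Since $\partial_{\theta_0}m_t=-\beta t\,m_t$, the mean value theorem and (4.13) finish the proof. $\square$

### 4.3. Proof of Theorem 3.5

Both perturbations preserve the eigenfunctions. A superscript $a$ refers to $\theta^a$. Multiplying $X^a$ by a positive constant $\kappa_a$ does not change its hot spots. In case (i), choose $\kappa_a=1+O(a)$ such that $\kappa_a^2q_k^a/\lambda_k^a=q_k/\lambda_k$ for all $k$. In case (ii), put $\kappa_a=1$.

*Step 1: the noise.* The sequences $(x_k(i/N))_{i\le N}$ are independent Gaussian autoregressions with coefficient $\varrho_k=e^{-\lambda_k/N}$ and innovation variance $s_k^2=q_k(1-\varrho_k^2)/(2\lambda_k)$. Let $\varrho_k^a$ and $s_k^a$ be the corresponding quantities for $\kappa_ax_k^a$. The Kullback–Leibler divergence per mode and time step is at most a constant times
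$$
\Big(\frac{(s_k^a)^2}{s_k^2}-1\Big)^2+\frac{(\varrho_k^a-\varrho_k)^2}{1-\varrho_k^2}.
$$
In case (i), this is $O(a^2e^{-\lambda_k/N})$, and the total is $O(a^2N^2)$. The total tends to zero because $N\epsilon\le1$ and $N\ell^2\le\ell^\alpha$. In case (ii), it is $O(a^2\lambda_k^{-2})$, and the total is $O(a^2N)\to0$.

By Pinsker's inequality, it remains to compare the tracks of $u+\epsilon U$ and $u+f+\epsilon U$, where $f=\kappa_au^a-u$. In case (i), by passing to subsequences, we may assume that either $a=o(\epsilon)$ or $a=o(\ell/(\sqrt N\log N))$.

*Step 2: case (i) with $a=o(\epsilon)$.* Multiply $f$ by a smooth function of time that vanishes on $[0,\tau/2]$ and equals one on $T$. The resulting coordinates $f_k(t)$ and their time derivatives are $O(ae^{-c|k|^2})$. By the Cameron–Martin theorem, the shift has divergence
$$
\frac1{2\epsilon^2}\sum_kq_k^{-1}\int_0^1(\dot f_k+\lambda_kf_k)^2dt\lesssim\frac{a^2}{\epsilon^2}\to0.
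$$

*Step 3: the remaining cases.* Let $j=1$ in case (i) and $j=2$ in case (ii). Uniformly on $T$, each spatial derivative of $f_t$ is $O(a)$, and $|f_t(x)-f_t(p_t)|\lesssim a|x-p_t|^j$. For $j=2$ this holds because $f_t=(e^{at}-1)u_t$.

Put $R_N=\ell(\log N)^{1/(2-\alpha)}$. Choose a smooth $\varphi$ equal to one on $\mathbb B(0,1)$ and supported in $\mathbb B(0,2)$. Define
$$
\tilde f_t(x)=\{f_t(x)-f_t(p_t)\}\,\varphi((x-p_t)/R_N)\quad(t\in T),\qquad \tilde f_t=0\quad(t<\tau).
$$
Both $u_t+f_t$ and $u_t+\tilde f_t$ satisfy (4.3), since $a\le\ell$ in case (i) and $a\to0$ in case (ii). By Lemma 4.2, with probability at least $1-CNe^{-c(R_N/\ell)^2}\to1$, the maximizers of both noisy fields lie in $\mathbb B(p_{t_i},R_N)$ for every $i$. On that disc the two fields differ by a constant. Their tracks then coincide, so we may replace $f$ by $\tilde f$.

The spatial derivatives of $\tilde f_t$ of order $n\le2$ are $O(aR_N^{j-n})$. Parseval's identity for $n=0,2$ and Hölder's inequality give
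$$
\sum_k|k|^{2n}\langle\tilde f_t,e_k\rangle^2\lesssim a^2R_N^{2j+2-2n},\qquad n\in[0,2].
$$
Moreover, $s_k^{-2}\lesssim|k|^{2\alpha}(|k|^2+N)$ and $NR_N^2\to0$. The shift of the sampled field by $\tilde f$ therefore has divergence
$$
\frac1{2\epsilon^2}\sum_{i,k}\frac{\langle\tilde f_{t_i}-\varrho_k\tilde f_{t_{i-1}},e_k\rangle^2}{s_k^2}
\lesssim\frac{Na^2R_N^{2j-2\alpha}}{\epsilon^2}\le Na^2\ell^{2j-4}\log^2N\to0.
$$
Pinsker's inequality completes the proof. $\square$

## Appendix: the noiseless track

*Proof of Proposition 2.1.* Up to a positive factor depending on time, $u_t(x)$ equals
$$
e^{-b\cdot x}\int_Dg^D_{\theta_2t}(x,x')e^{b\cdot x'}\xi(x')\,dx'.
$$
The Dirichlet heat kernel of a convex domain is jointly log-concave in $(x,x')$, and marginals of log-concave functions are log-concave [4]. Hence $f=-\log u$ is smooth and convex in $x$ in the interior of $D$, and tends to infinity at the boundary.

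Strict convexity follows from a maximum principle argument in the spirit of [6]. For a unit vector $\mathbf n$, let $g=\mathbf n^\top\nabla^2f\,\mathbf n\ge0$. Differentiating the equation for $f$ twice gives
$$
\partial_tg-\theta_2\Delta g-2\theta_2(b-\nabla f)\cdot\nabla g=-2\theta_2|\nabla^2f\,\mathbf n|^2\ge-2\theta_2(\Delta f)\,g.
$$
If $g$ vanished at an interior point at some time $t>0$, the strong maximum principle would give $g(t,\cdot)\equiv0$. Then $f$ would be affine along lines in direction $\mathbf n$, which contradicts its boundary behaviour. So $\nabla^2f$ is positive definite, and the maximum of $u_t$ is unique, interior and nondegenerate.

Next, $u_t=e^{-\lambda_{1,1}t}\mathcal U(\theta_2t,b,\cdot)$, where
$$
\mathcal U(s,b,x)=\sum_k\langle\xi,e_k\rangle e^{-\pi^2(|k|^2-2)s}e_k(x).
$$
This series converges locally uniformly for complex $b,x$ and $\operatorname{Re}s>0$. By the implicit function theorem, its maximizer $\Pi(s,b)$ is real analytic. The assertions follow from $p_t(\nu)=\Pi(\theta_2t,b)$ and the formula for $\lambda_{1,1}$. $\square$

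*Proof of Proposition 2.2.* As $s\to\infty$, $\mathcal U$ converges exponentially fast, with all derivatives, to $\langle\xi,e_{1,1}\rangle e_{1,1}$, and $\langle\xi,e_{1,1}\rangle>0$. The nondegenerate maximizer $\Pi_\infty(b)=(y,z)$ of the limit solves $(\pi\cot\pi y,\pi\cot\pi z)=b$. Thus $\Pi_\infty$ is a diffeomorphism onto $(0,1)^2$, and
$$
\Pi\to\Pi_\infty,\qquad\partial_b\Pi\to\partial_b\Pi_\infty,\qquad s\,\partial_s\Pi\to0.
$$

Suppose that $p_t(\nu)=p_t(\nu^*)$ on $T$. By analyticity this holds for all $t>0$, and letting $t\to\infty$ gives $b=b^*$. Then $\Pi(s,b)=\Pi((\theta_2/\theta_2^*)^ns,b)$ for all $n\in\mathbb Z$. If $\theta_2\ne\theta_2^*$, this forces $\Pi(\cdot,b)\equiv\Pi_\infty(b)$, contrary to [A2]. Hence $\nu=\nu^*$.

If $J$ were singular, then in the coordinates $(b,\theta_2)$ there would be a nonzero $(a_1,a_2)\in\mathbb R^2\times\mathbb R$ with
$$
\partial_b\Pi(\theta_2^*t,b^*)\,a_1+t\,\partial_s\Pi(\theta_2^*t,b^*)\,a_2=0
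$$
on $T$, and so for all $t>0$. Letting $t\to\infty$ gives $a_1=0$. Then [A2] gives $a_2=0$, a contradiction. $\square$
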